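\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\nS}{\mathsf{S}}
\newcommand{\nA}{\mathsf{A}}
\newcommand{\MBR}{\textnormal{MBR}}
\newcommand{\Reg}{\textnormal{Reg}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\Ent}{\textnormal{Ent}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Prior-Dependent Bounds of Exact Order\\ for Bayesian Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

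\begin{abstract}
Gouverneur, Rodr\'iguez-G\'alvez, Oechtering, and Skoglund~\cite{source} bound the minimum Bayesian regret (MBR) of a Markov decision process (MDP) by a sum of divergences, from which they obtain explicit rates for static problems. We give explicit rates for episodic MDPs with unknown rewards and transitions, under an arbitrary prior. Let $w_x$ be the variance that the optimal policy accumulates at the state--action pair $x$, averaged over the prior. With $d$ pairs, $n$ episodes of length $H$, and returns in $[0,1]$, the MBR is at most a universal constant times $\sum_x\sqrt{w_x}+H^2d\log^3(2+nH/d)$. A lower bound matches the leading term for every shape of the weights $w$. The leading term has no logarithmic factor. Consequently, the worst-case MBR and the minimax expected regret of tabular reinforcement learning are both $\Theta(\sqrt{dn})$ once $n\geq dH^4\log^6(2H)$.
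\end{abstract}

\section{Introduction}

In episodic reinforcement learning, an agent crosses the same unknown MDP $n$ times, taking $H$ actions in each crossing. In the Bayesian version of the problem, the rewards and transitions depend on a parameter $\Theta$ drawn from a known prior. Adapting an idea of Xu and Raginsky~\cite{xu}, Gouverneur et al.~\cite{source} measure the cost of not knowing $\Theta$ by the \emph{minimum Bayesian regret}. Their main bounds compare the trajectory of the optimal policy with that of Thompson sampling. For bandits with optimal action $A^\star$ and $T$ rounds, they recover the rate $\sqrt{|\cA|\Ent(A^\star)T/2}$ of Russo and Van Roy~\cite{russo}, where $\Ent$ is the Shannon entropy. When the state moves, their bounds give no rate and can be linear in $T$ (Remark~\ref{rem:source}).

For bandits, the order of the regret is well understood. Audibert and Bubeck~\cite{moss} removed the logarithm from the minimax rate, and Lattimore and Szepesv\'ari~\cite{ls} did so with information-theoretic tools. Lattimore~\cite{pareto} determined how much can be gained by favoring some of the actions.

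Less is known for MDPs. Suppose that there are $\nS$ states per stage and $\nA$ actions, that the transitions depend on the stage, and that each reward lies in $[0,1]$. The minimax lower bound is then of order $\sqrt{H^3\nS\nA n}$~\cite{domingues}. Optimistic algorithms attain it up to logarithmic factors, for large $n$~\cite{azar,advantage} and, by the work of Zhang, Chen, Lee, and Du~\cite{settling}, for all $n$. Lee and Oh~\cite{eqo} reduce these factors without removing them. On the Bayesian side, Hao and Lattimore~\cite{hao} analyze information-directed policies, and Goo and Hong~\cite{goo} show that posterior sampling has leading-order regret $\widetilde O(\sqrt{H^3\nS\nA n})$ under every prior. To our knowledge, all existing upper bounds exceed the lower bound by a logarithmic factor; see~\cite{survey} for a recent account. These rates, like their variance-dependent refinements~\cite{zanette,settling}, also count every state--action pair equally, however unlikely the prior makes it that the pair is useful.

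We prove a bound that charges each pair according to its role under the optimal policy and whose leading term is free of logarithms. It comes from a deterministic policy whose exploration bonus changes sign once enough variance has been observed.

\paragraph*{Structure of the paper} Section~\ref{sec:contributions} lists the results and the ideas they borrow. Sections~\ref{sec:notations} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:upper} contains the general upper bound. Section~\ref{sec:tabular} specializes it to tabular MDPs and shows that it is tight, and Section~\ref{sec:conclusion} concludes. The longer proofs are given in full in the appendices.

\section{Contributions}
\label{sec:contributions}

The results of this paper are the following.
\begin{enumerate}
\item An upper bound on the MBR of episodic MDPs with countably many states, valid for every prior and every number of episodes (Proposition~\ref{prop:main}).
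\item A form of this bound in terms of the entropy of a state--action pair used by the optimal policy (Corollary~\ref{cor:entropy}). It is a counterpart of~\cite[Corollary~5]{source} for controlled, unknown dynamics.
\item A lower bound that matches the leading term, up to a universal constant, for every positive profile of weights (Proposition~\ref{prop:lower}).
\item The exact order of the worst-case MBR and of the minimax expected regret of tabular MDPs (Corollary~\ref{cor:minimax}). In the normalization of the introduction, the upper bound is $O(\sqrt{H^3\nS\nA n})$ for $n\geq \nS\nA H^5\log^6(2H)$.
\end{enumerate}

Several ingredients come from earlier work. Bounding the expected underestimation of a value, in place of a union bound, is the idea behind MOSS~\cite{moss}. Action-specific budgets and a negative shift of the index are used in~\cite{pareto}. Lee and Oh~\cite{eqo} let a controlled underestimation pass through the Bellman recursion. The split into a reference value and a correction estimated on short windows is that of Zhang, Zhou, and Ji~\cite{advantage}, and error recursions with a factor $1+O(1/H)$ appear in~\cite{azar,jin}. The new step is Lemma~\ref{lem:tracker}, which gives MOSS-type guarantees for a moving target whose variance is unknown and also moves.

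\section{Notations and preliminaries}
\label{sec:notations}

We write $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. The mean and variance of a function $f$ under a distribution $P$ are $Pf$ and $\Var_P(f)$. The letter $C$ denotes a universal constant that may change from line to line. Logarithms are natural. If $X$ has probability mass function $p$, its Shannon entropy is $\Ent(X)=\sum_xp_x\log(1/p_x)$, and its R\'enyi entropy of order $1/2$ is $\Ent_{1/2}(X)=2\log\sum_x\sqrt{p_x}$.

We use three standard inequalities. First, if $\Sigma$ is a sum of independent centered variables with values in $[-1,1]$ and $\Var(\Sigma)\leq v$, then
\begin{equation}
\label{eq:bernstein}
\bE[e^{\alpha\Sigma}]\leq e^{\alpha^2v}\qquad\text{for all }|\alpha|\leq1 .
\end{equation}
Second, a nonnegative supermartingale started at $1$ ever reaches the level $y$ with probability at most $1/y$ (Ville). Third, $P(E)+P'(E^c)\geq\frac12\exp(-D_{\textnormal{KL}}(P\|P'))$ for all distributions $P,P'$ and events $E$ (Bretagnolle--Huber).

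\section{Model and Definitions}
\label{sec:model}

\subsection{Episodic Markov decision process}

The state space $\cS$ is countable and is partitioned into stages $\cS_1,\ldots,\cS_H$. The action space $\cA$ is finite, and $\cX=\cS\times\cA$ is the set of \emph{pairs}. An extra stage $\cS_{H+1}$ consists of one terminal state, at which all value functions vanish.

The agent plays $n$ episodes, for a total of $T=nH$ steps. Given $\Theta=\theta$, episode $k$ starts from a fresh draw $S_{k,1}$ of a distribution $P_0$ on $\cS_1$. At stage $h$, the agent sees $S_{k,h}$ and chooses an action, which forms a pair $X_{k,h}$. If this pair is $x$, the reward and the next state $Z_{k,h}=(R_{k,h},S_{k,h+1})$ are a fresh draw of a distribution $P_x$ on $[0,1]\times\cS_{h+1}$. The distributions $P_0$ and $P_x$ depend measurably on $\theta$. The prior is arbitrary, and may correlate all of them. The resulting process $\Phi$ is an MDP in the sense of~\cite{source} that is reset every $H$ steps, except that we also allow the reward and the next state to be dependent.

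\begin{assumption}
\label{ass:bounded}
For every $\theta$, from every state and under every policy, the total reward collected until the end of the episode is almost surely at most $1$.
\end{assumption}

The assumption is in force throughout. If one only knows that each reward lies in $[0,1]$, it holds after dividing the rewards by $H$.

\subsection{The Minimum Bayesian Regret (MBR)}

Let $V^\star$ be the optimal value function of the environment $\theta$, and let $\psi^\star:\cS\to\cA$ be the optimal policy, with ties broken in a fixed order. The regret of a history-dependent policy $\varphi$ is
\[
\Reg(\varphi,\theta)=\bE\bigg[\sum_{k=1}^n\Big(V^\star(S_{k,1})-\sum_{h=1}^HR_{k,h}\Big)\,\bigg|\,\Theta=\theta\bigg]\in[0,n].
\]
In this model, the definition of~\cite{source} reads $\MBR_\Phi=\inf_\varphi\bE[\Reg(\varphi,\Theta)]$.

\subsection{The profile of a prior}

Let $q_x(\theta)$ be the probability that $\psi^\star$ plays $x$ during an episode. Let $\sigma_x^2(\theta)$ be the variance of $R+V^\star(S')$ when $(R,S')\sim P_x$.

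\begin{definition}
The \emph{occupancy profile} and the \emph{variance profile} of $\Phi$ are
\[
\nu_x=n\,\bE[q_x(\Theta)]\qquad\text{and}\qquad w_x=n\,\bE[q_x(\Theta)\sigma_x^2(\Theta)],\qquad x\in\cX .
\]
\end{definition}

The ratio $\nu_x/n$ is the probability of state--action optimality studied in~\cite{vapor}. We have $\sum_xq_x(\theta)=H$. The Bellman increments along $\psi^\star$ are martingale differences, so $\sum_xq_x\sigma_x^2$ is the mean conditional variance of the optimal return given the initial state. Therefore,
\begin{equation}
\label{eq:totalvar}
\sum_xq_x(\theta)\sigma_x^2(\theta)\leq\frac14\qquad\text{for every }\theta .
\end{equation}

\section{Upper bounds on the Minimum Bayesian Regret}
\label{sec:upper}

Any policy gives an upper bound on the MBR. We first describe an estimator for a single pair, then the policy that acts greedily on these estimators, and finally its tuning to the prior.

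\subsection{Tracking a decreasing target}

A \emph{tracker} has three parameters: an even integer $L\geq32$, a budget $b\geq64L^2$, and a number $\lambda\geq\log L$. We put $\eps=1/L$ and
\[
\phi(v)=b^{1/2}v^{1/4}-b^{-1/2}v^{3/4}.
\]
This bonus is positive for $0<v<b^2$ and negative for $v>b^2$.

At visit $j=1,2,\ldots$, the tracker outputs a number $U_j\in[0,1]$. It then receives a sample $Z_j$ and a function $f_j$, where $1\geq f_1\geq f_2\geq\cdots\geq0$. The visits are grouped into consecutive \emph{blocks} $B_0,B_1,\ldots$ of lengths $m_i=2^iL^2$, and each block is cut into $L$ consecutive \emph{windows} of equal length. Let $g_i$ be the first function received in $B_i$, and let $f_W$ be the first function received in the window $W$. The output starts at $U_1=1$ and evolves as follows.
\begin{enumerate}
\item At the end of $B_i$, let $Y_1,\ldots,Y_{m_i}$ be the values $g_i(Z_j)$, $j\in B_i$, and compute
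\begin{equation}
\label{eq:block}
\hat v_i=1+\sum_{l=1}^{m_i/2}(Y_{2l}-Y_{2l-1})^2,\qquad
\hat\mu_i=\frac1{m_i}\bigg(\sum_{l=1}^{m_i}Y_l+\phi(\hat v_i)\bigg).
\end{equation}
\item At the end of each window $W\subset B_{i+1}$, $i\geq0$, compute
\[
\hat a_W=\frac1{|W|}\sum_{j\in W}(g_i-f_W)(Z_j),\qquad
\widetilde U_W=\hat\mu_i-(1-2\eps)\hat a_W+2\lambda2^{-i},
\]
and replace the current output $U$ by $\min\{U,(\widetilde U_W)_+\}$.
\end{enumerate}

\begin{lemma}
\label{lem:tracker}
Let $(\cG_j)_{j\geq0}$ be a filtration and $N$ a bounded stopping time. Suppose that $Z_j$ is $\cG_j$-measurable, is independent of $\cG_{j-1}$, and has law $P$. Suppose that $f_j$ is $\cG_{j-1}$-measurable and that $f_j=f_{N+1}=:f_\infty$ for all $j>N$. Put
\[
G=\sum_{j\leq N}P(f_j-f_\infty),\qquad c=b+L^2\big(\lambda^2+\bE[\log^3(2+N)]\big).
\]
There is a universal integer $C_0\geq1$ such that
\begin{align}
\bE\Big[\sum_{j\leq N}(U_j-Pf_j)\Big]&\leq C_0(c+\eps\bE[G]),\label{eq:cost}\\
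\bE\Big[\sum_{j\leq N}(U_j-U_{N+1})\Big]&\leq\bE[G]+C_0(c+\eps\bE[G]).\label{eq:drift}
\end{align}
Moreover, for every deterministic function $f^\star$ with values in $[0,1]$, there is a random variable $D\geq0$ such that
\begin{equation}
\label{eq:under}
Pf^\star-U_{N+1}\leq(1+\eps)P(f^\star-f_\infty)_++D,\qquad
\bE[D]\leq C_0\Big(\frac{\Var_P(f^\star)}b+Le^{-\lambda}\Big).
\end{equation}
\end{lemma}

\begin{proof}[Intuition of the proof]
Let $v$ be the total variance of a block. If $v\ll b^2$, the bonus exceeds the noise, so underestimation is rare, and the block costs much less than $b$. If $v\gg b^2$, the negative part of the bonus exceeds the noise, so overestimation is rare. Both errors therefore decay geometrically away from the block where $v\approx b^2$, and summing them produces no logarithm. This pattern can only break if the target moves, and that case is charged to $\eps G$ or to the slack in the factor $1-2\eps$. Appendix~\ref{app:tracker} gives the full proof.
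\end{proof}

\subsection{The regret of the greedy policy}

Fix a finite nonempty set $\cK\subset\cX$ of size $d$ and positive numbers $(b_x)_{x\in\cK}$. Attach to each $x\in\cK$ a tracker with parameters
\[
L=32C_0H,\qquad b=b_x+64L^2,\qquad\lambda=\log L+\log(2+T/d).
\]
Let $Q_k(x)$ be its output at the start of episode $k$, and let $Q_k(x)=0$ for $x\notin\cK$. Put $V_k(s)=\max_aQ_k(s,a)$. For a value function $V$, put $F_V(r,s')=\min\{1,r+V(s')\}$.

In episode $k$, the policy $\varphi$ always plays an action that maximizes $Q_k(s,\cdot)$. At the end of the episode, it feeds $Z_{k,h}$ and $F_{V_k}$ to the tracker of each visited pair $X_{k,h}\in\cK$. The outputs never increase, so neither do the functions $F_{V_k}$.

\begin{lemma}
\label{lem:regret}
For every environment $\theta$,
\[
\Reg(\varphi,\theta)\leq C\bigg[\sum_{x\in\cK}\Big(b_x+\frac{nq_x(\theta)\sigma_x^2(\theta)}{b_x}\Big)+n\sum_{x\notin\cK}q_x(\theta)+H^2d\log^3\Big(2+\frac Td\Big)\bigg].
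\]
\end{lemma}

\begin{proof}[Intuition of the proof]
The regret splits into the amount by which $V_k$ falls short of $V^\star$ and the amount by which it exceeds the collected reward. The first part follows from~\eqref{eq:under}, unrolled along the optimal policy. The second follows from~\eqref{eq:cost}, summed along the agent's trajectory. The drift terms $G$ are bounded stage by stage with~\eqref{eq:drift}, at the price of a factor $1+O(1/H)$ per stage. Appendix~\ref{app:regret} gives the full proof.
\end{proof}

\subsection{Prior-dependent bounds}

Tuning the budgets to the variance profile gives the main result.

\begin{proposition}
\label{prop:main}
For every episodic MDP $\Phi$ and every finite nonempty set $\cK\subset\cX$ of size $d$,
\[
\MBR_\Phi\leq C\bigg[\sum_{x\in\cK}\sqrt{w_x}+\sum_{x\notin\cK}\nu_x+H^2d\log^3\Big(2+\frac Td\Big)\bigg].
\]
In particular, whatever the number of states,
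\begin{equation}
\label{eq:minform}
\MBR_\Phi\leq C\sum_{x\in\cX}\min\big\{\nu_x,\ \sqrt{w_x}+H^2\log^3(2+T)\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Take $b_x=1+\sqrt{w_x}$ in Lemma~\ref{lem:regret} and integrate over the prior. For~\eqref{eq:minform}, let $\cK$ be the set of pairs at which the second entry of the minimum is smaller than the first. This set is finite because $\sum_x\nu_x=T$. If it is empty, the claim follows from $\MBR_\Phi\leq n\leq T$.
\end{proof}

For example, fix $H$ and suppose that the $j$-th largest of the numbers $\nu_x/n$ is $O(j^{-\alpha})$ for some $\alpha>2$. Since $w_x\leq\nu_x/4$, the bound~\eqref{eq:minform} is $O(\sqrt n)$, even with infinitely many states.

\begin{remark}
\label{rem:source}
For bounded rewards, the bound of~\cite[Corollary~2]{source} is a sum over time of expected total variation distances, and~\cite[Corollary~1]{source} relaxes it. Each distance compares the law of the optimal state and outcome given $\Theta$ with the law of the Thompson sampling state and outcome given the history. Consider a known environment made of two disjoint deterministic paths, one of which is chosen uniformly at the start of each episode. At every stage $h\geq2$, the first state is uniform while the second is determined by the history. Both corollaries then give at least $n(H-1)/2$. Proposition~\ref{prop:main} gives $O(\sqrt n)$ for every finite episodic MDP. On the other hand, it needs the episodic structure, and it does not bound the regret of Thompson sampling.
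\end{remark}

\section{Upper and lower bounds for tabular MDPs}
\label{sec:tabular}

In this section, each stage has $\nS$ states, there are $\nA\geq2$ actions, and $d=|\cX|=\nS\nA H$.

\subsection{Entropy bounds}

Let $\bar\sigma^2=\sum_xw_x/n$, which is at most $1/4$ by~\eqref{eq:totalvar}. Let $X^\star$ be a random pair whose law $p$ is proportional to $w$ (any law will do if $w=0$).

\begin{corollary}
\label{cor:entropy}
For every prior,
\[
\MBR_\Phi\leq C\Big[\bar\sigma\sqrt{n\,e^{\Ent_{1/2}(X^\star)}}+H^2d\log^3(2+T/d)\Big],
\qquad
\sqrt{e^{\Ent_{1/2}(X^\star)}}\leq1+\sqrt{\frac{(d-1)\Ent(X^\star)}{\log d}} .
\]
\end{corollary}

\begin{proof}
The first inequality is Proposition~\ref{prop:main} with $\cK=\cX$. For the second, let $\ell(y)=\int_0^1y^z\,dz$. This function is concave on $[0,1]$ and satisfies $y(1-y)=y\log(1/y)\,\ell(y)$. Since $\sqrt y\leq y+\sqrt{y(1-y)}$, the Cauchy--Schwarz inequality gives
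\[
\sum_x\sqrt{p_x}\leq1+\Big(\Ent(X^\star)\sum_x\ell(p_x)\Big)^{1/2}.
\]
By Jensen's inequality, $\sum_x\ell(p_x)\leq d\,\ell(1/d)=(d-1)/\log d$.
\end{proof}

\begin{remark}
A bandit problem is the case $H=\nS=1$, in which $w_a\leq T\,\bP(A^\star=a)/4$. The same computation bounds the leading term by $C\sqrt T\big(1+\sqrt{\nA\Ent(A^\star)/\log\nA}\big)$, to be compared with $\sqrt{\nA\Ent(A^\star)T/2}$ in~\cite[Corollary~5]{source}. In this static case, that order can also be obtained by averaging the guarantee of~\cite{pareto} over the prior.
\end{remark}

\subsection{Tightness of the bounds}

\begin{proposition}
\label{prop:lower}
Let $\nS\geq3$. Let $(u_x)_{x\in\cX}$ be positive numbers with sum at most $1/4$ and minimum $u_{\min}$. If $n\geq16/u_{\min}$, there is an episodic MDP $\Phi$ with
\[
\MBR_\Phi\geq\frac1{528}\sum_x\sqrt{nu_x}.
\]
If also $n\geq u_{\min}^{-2}$, its variance profile satisfies $w_x\leq nu_x$ for all $x$.
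\end{proposition}

\begin{proof}[Intuition of the proof]
Each episode is routed to at most one of many independent bandit problems. The routing probabilities and the priors of these problems are chosen to produce the weights $u_x$. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

By Propositions~\ref{prop:main} and~\ref{prop:lower}, for each such $u$ and all large $n$, the largest MBR among priors with $w\leq nu$ is $\sum_x\sqrt{nu_x}$ up to universal constants. Uniform weights give the worst case. Let $\mathcal M_n$ be the supremum of $\MBR_\Phi$ over all priors, and let $\mathcal R_n=\inf_\varphi\sup_\theta\Reg(\varphi,\theta)$. In both definitions, all environments of the given size that satisfy Assumption~\ref{ass:bounded} are allowed.

\begin{corollary}
\label{cor:minimax}
For all $\nS\geq3$, $\nA\geq2$, $H\geq1$, and $n\geq1$,
\[
\frac1C\min\{n,\sqrt{dn}\}\leq\mathcal M_n\leq\mathcal R_n\leq C\Big[\sqrt{dn}+H^2d\log^3\Big(2+\frac n{\nS\nA}\Big)\Big].
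\]
Hence $\mathcal M_n$ and $\mathcal R_n$ are $\Theta(\sqrt{\nS\nA Hn})$, with universal constants, whenever $n\geq\nS\nA H^5\log^6(2H)$. For each fixed $H$, they are of order $\min\{n,\sqrt{\nS\nA n}\}$ uniformly in $\nS$, $\nA$, and $n$.
\end{corollary}

\begin{proof}
For the upper bound, use Lemma~\ref{lem:regret} with $\cK=\cX$ and $b_x=\sqrt{n/d}$, and then~\eqref{eq:totalvar}. The middle inequality holds because an average is at most a supremum.

For $n\geq64d$, the lower bound is Proposition~\ref{prop:lower} with $u_x=1/(4d)$. For $n<64d$, take the prior built for $64d$ episodes, whose MBR over that many episodes is at least $d/132$. Restarting a policy every $n$ episodes shows that this MBR is at most $\lceil64d/n\rceil\mathcal M_n$. Thus $\mathcal M_n\geq n/C$.

If $n=z\,dH^4\log^6(2H)$ with $z\geq1$, then
\[
H^2d\log^3(2+nH/d)\leq CH^2d\log^3(2H)(1+\log z)^3\leq C\sqrt{dn}.
\]
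This proves the second claim. The last claim follows from it and from $\mathcal R_n\leq n$.
\end{proof}

\begin{remark}
If each reward lies in $[0,1]$, rescaling gives an expected regret of at most
\[
C\big[\sqrt{H^3\nS\nA n}+H^4\nS\nA\log^3(2+n/(\nS\nA))\big]
\]
in every environment. The first term is the order of the lower bound in~\cite{domingues}. It removes the logarithmic factors from the leading terms of~\cite{azar,advantage,settling,eqo,goo}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We bounded the minimum Bayesian regret of an episodic MDP by the sum of the square roots of its variance profile, plus a polylogarithmic cost for each pair. The leading term is tight for every positive profile, and it gives the exact order of the minimax expected regret after a number of episodes that is linear in $\nS\nA$. We did not optimize the constants. We also did not determine the exact order, uniformly in $H$, in the range $d\leq n\leq dH^4\log^6(2H)$, where the bound of~\cite{settling} can be smaller than ours.

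\appendices

\section{Lemmas on the tracker}
\label{app:tracker}

For $v>0$, let $\omega(v)=\min\{(v/b^2)^{1/4},(b^2/v)^{1/4}\}$, and let $\omega(0)=0$. For every $z\geq0$,
\begin{equation}
\label{eq:omega}
\sum_{i\geq0}\omega(2^iz)\leq C,\qquad\text{and}\qquad\omega(v)\leq\sqrt2\,\omega(z)\quad\text{if }z/4\leq v\leq4z .
\end{equation}

\subsection{The error of one block}

\begin{lemma}
\label{lem:block}
Let $m$ be even, and let $Y_1,\ldots,Y_m$ be i.i.d.\ with values in $[0,1]$. Define $\hat v$ as in~\eqref{eq:block}, and put
\[
v=1+m\Var(Y_1),\qquad\zeta=b^{-1/2}v^{3/4},\qquad\Xi=\sum_{l=1}^m(Y_l-\bE[Y_l])+\phi(\hat v).
\]
Then
\begin{align}
\bE\big[(|\Xi+\zeta|-\zeta/20)_+\big]&\leq Cb\,\omega(v),\label{eq:blockA}\\
\bE[\Xi_-]&\leq C(v/b)\,\omega(v),\label{eq:blockB}\\
\bE\big[(\Xi_--\eps v/4-y)_+\big]&\leq4L^2e^{-y/L^2}\qquad\text{for all }y\geq0.\label{eq:blockC}
\end{align}
\end{lemma}

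\begin{proof}
Let $\Sigma_1=\sum_l(Y_l-\bE[Y_l])$ and $\Sigma_2=\hat v-v$. The terms $(Y_{2l}-Y_{2l-1})^2$ are independent, lie in $[0,1]$, and have total mean $v-1$. So both sums satisfy~\eqref{eq:bernstein} with this $v$. Put
\[
t=\Big(\frac v{b^2}\Big)^{1/4},\qquad\kappa=\Big(\frac{\hat v}v\Big)^{1/4},\qquad
\chi=\frac{\Sigma_1-b^{-1/2}(\hat v^{3/4}-v^{3/4})}{\sqrt v}.
\]
Then $\zeta=bt^3$, $v/b=bt^4$, and
\begin{equation}
\label{eq:expansion}
\Xi=b\,(t\kappa+t^2\chi-t^3).
\end{equation}

The inequality $|y^{3/4}-1|\leq|y-1|$ and the bounds $b,v\geq1$ give $|\chi|\leq(|\Sigma_1|+|\Sigma_2|)/\sqrt v$. By~\eqref{eq:bernstein} with $\alpha=\pm v^{-1/2}$, each fixed moment of $|\chi|$ and of $\kappa$ is bounded by a universal constant. With $\alpha=-1/4$, we get $\bP(\hat v\leq v/2)\leq e^{-v/16}$. Since $\hat v\geq1$, each fixed moment of $1/\kappa$ is bounded as well.

We now use $(y-z)_+\leq y^4/z^3$, valid for $y\geq0$ and $z>0$. By~\eqref{eq:expansion},
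\[
\frac{(|\Xi+\zeta|-\zeta/20)_+}b\leq\Big(t\kappa+t^2|\chi|-\frac{t^3}{20}\Big)_+\leq
\begin{cases}t\,(\kappa+|\chi|),&t\leq1,\\ 20^3\,t^{-1}(\kappa+|\chi|)^4,&t>1,\end{cases}
\]
and
\[
\frac{\Xi_-}b\leq\big(t^2|\chi|+t^3-t\kappa\big)_+\leq
\begin{cases}t^5(1+|\chi|)^4\kappa^{-3},&t\leq1,\\ t^3(1+|\chi|),&t>1.\end{cases}
\]
Taking expectations proves~\eqref{eq:blockA} and~\eqref{eq:blockB}.

Finally, $b\geq64L^2$ and $v\geq1$ give
\begin{equation}
\label{eq:zeta}
\zeta\leq\eps v/8,
\end{equation}
so $\Xi_-\leq|\Sigma_1|+|\Sigma_2|+\eps v/8$. By~\eqref{eq:bernstein} with $\alpha=\pm\eps/16$, each of $|\Sigma_1|$ and $|\Sigma_2|$ exceeds $\eps v/16+y/2$ with probability at most $2e^{-\eps y/32}\leq2e^{-y/L^2}$. Integrating this tail proves~\eqref{eq:blockC}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tracker}}

The samples continue after time $N$, so the quantities below are defined for every block and window. Given the past at the start of a block or window, its samples are i.i.d.\ with law $P$, and the functions applied to them are fixed. We write $\bE_i$ for the conditional expectation given $\cG_{\min B_i-1}$, and $\bE_W$ for that given $\cG_{\min W-1}$.

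\emph{Step 1: Decomposition.} For a window $W\subset B_{i+1}$, put
\[
\xi_i=\hat\mu_i-Pg_i,\qquad a_W=P(g_i-f_W),\qquad\eta_W=(1-2\eps)\hat a_W-(1-\eps)a_W,\qquad\beta_i=\lambda2^{-i}.
\]
Then
\begin{equation}
\label{eq:decomp}
\widetilde U_W=Pf_W+\xi_i+\eps a_W-\eta_W+2\beta_i .
\end{equation}
Lemma~\ref{lem:block} applies under $\bE_i$, with $\Xi=m_i\xi_i$ and $v=v_i:=1+m_i\Var_P(g_i)$.

The function $g_i-f_W$ has values in $[0,1]$. Hence, for $\alpha=\eps(1-2\eps)$,
\[
Pe^{\alpha(g_i-f_W)}\leq\exp\big((e^\alpha-1)a_W\big)\leq\exp\big(\eps(1-\eps)a_W\big),
\]
where we used $e^\alpha-1\leq\alpha(1+\eps)$. It follows that $\bE_W[e^{\eps|W|\eta_W}]\leq1$, where $\eps|W|=2^{i+1}$. Integrating the tail gives $\bE_W[(\eta_W-\beta_i)_+]\leq2^{-i}e^{-\lambda}$. Therefore,
\begin{equation}
\label{eq:gamma}
\gamma_i:=\sum_{W\subset B_{i+1}}(\eta_W-\beta_i)_+\qquad\text{satisfies}\qquad\bE_i[\gamma_i]\leq L2^{-i}e^{-\lambda}.
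\end{equation}
In the other direction, $-\eta_W=\eps a_W+(1-2\eps)(a_W-\hat a_W)$, and $\hat a_W$ has conditional variance at most $a_W/|W|$. Thus,
\begin{equation}
\label{eq:etaminus}
\bE_W[(\eta_W)_-]\leq\eps a_W+\sqrt{\eps a_W2^{-i-1}}\leq2\eps a_W+2^{-i}.
\end{equation}

\emph{Step 2: Comparing variances.} For functions $f,g$ with values in $[0,1]$, the triangle inequality in $L^2(P)$ gives
\begin{equation}
\label{eq:sd}
\big|\sqrt{\Var_P(f)}-\sqrt{\Var_P(g)}\big|\leq\sqrt{P|f-g|}.
\end{equation}
Let $z=m_i\Var_P(f)$ and $y=m_iP|g_i-f|$. By~\eqref{eq:sd}, we have $v_i\leq1+2z+2y$ and $z\leq2v_i+2y$. If $z<v_i/4$, the first inequality gives $v_i\leq2+4y$. If $z>4v_i$, the second gives $v_i\leq y$. So, for every such $f$,
\begin{equation}
\label{eq:dichotomy}
\tfrac14m_i\Var_P(f)\leq v_i\leq4m_i\Var_P(f)\qquad\text{or}\qquad v_i\leq2+4m_iP|g_i-f| .
\end{equation}

\emph{Step 3: Proof of~\eqref{eq:under}.} Let $\sigma^2=\Var_P(f^\star)$ and $e_i^\star=P|g_i-f^\star|$, and define
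\[
D_i=(-\xi_i-\eps e_i^\star-\beta_i)_+,\qquad D=\sum_{i\geq0}(D_i+\gamma_i).
\]
For $W\subset B_{i+1}$, we have $e_i^\star\leq a_W+P|f_W-f^\star|$. Hence~\eqref{eq:decomp} gives
\[
Pf^\star-\widetilde U_W\leq P(f^\star-f_W)+\eps P|f^\star-f_W|+D\leq(1+\eps)P(f^\star-f_\infty)_++D .
\]
The last step uses $y+\eps|y|\leq(1+\eps)y_+$ and $f_W\geq f_\infty$. The output $U_{N+1}$ equals $1$ or one of the numbers $(\widetilde U_W)_+$, so the first part of~\eqref{eq:under} follows.

To bound $\bE[D]$, apply~\eqref{eq:dichotomy} with $f=f^\star$. Which alternative holds is determined at the start of $B_i$. Under the first, \eqref{eq:blockB} and~\eqref{eq:omega} give
\[
\bE_i[D_i]\leq\bE_i[(\xi_i)_-]\leq C\frac{\sigma^2}b\,\omega(m_i\sigma^2).
\]
Under the second, $m_i(\eps e_i^\star+\beta_i)\geq\eps v_i/4+\lambda L^2-1$, so~\eqref{eq:blockC} gives $\bE_i[D_i]\leq C2^{-i}e^{-\lambda}$. Both bounds are deterministic. Adding them and summing over $i$ with~\eqref{eq:omega} and~\eqref{eq:gamma} proves the second part of~\eqref{eq:under}.

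\emph{Step 4: Sums over the blocks.} Let $J$ be the number of blocks that begin at or before visit $N$. Then $J\leq C\log(2+N)$, and the event $\{i<J\}$ is determined at the start of $B_i$. Put $e_i=P(g_i-f_\infty)$. For $1\leq i<J$, every $j\in B_{i-1}$ satisfies $j\leq N$ and $f_j\geq g_i$. Since $m_i=2m_{i-1}$, we get
\begin{equation}
\label{eq:sume}
\sum_{i<J}m_ie_i\leq L^2+2G .
\end{equation}

Apply~\eqref{eq:dichotomy} pathwise with $f=f_\infty$. By~\eqref{eq:omega}, the blocks that satisfy the first alternative contribute at most $C$ to $\sum_i\omega(v_i)$. For the other blocks, we use
\[
b\,\omega(v_i)\leq b^{1/2}v_i^{1/4}=(\eps v_i)^{1/4}\big(b^{2/3}L^{1/3}\big)^{3/4}\leq\eps(2+4m_ie_i)+b^{2/3}L^{1/3}.
\]
Since $Jb^{2/3}L^{1/3}\leq b+LJ^3$, this and~\eqref{eq:sume} give
\begin{equation}
\label{eq:sumomega}
\sum_{i<J}b\,\omega(v_i)\leq C(b+\eps G+LJ^3).
\end{equation}

Let $\zeta_i=b^{-1/2}v_i^{3/4}$ and $\delta_i=(|m_i\xi_i+\zeta_i|-\zeta_i/20)_+$. By~\eqref{eq:blockA} and~\eqref{eq:sumomega},
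\[
\bE\Big[\sum_{i<J}\delta_i\Big]\leq C(c+\eps\bE[G]).
\]
By definition, $-\frac{21}{20}\zeta_i-\delta_i\leq m_i\xi_i\leq-\frac{19}{20}\zeta_i+\delta_i$. Consequently, $m_i(\xi_i)_+\leq\delta_i$ and
\[
m_i(\xi_i-\xi_{i+1})_+\leq\delta_i+\delta_{i+1}+\Big(\frac{21}{40}\zeta_{i+1}-\frac{19}{20}\zeta_i\Big)_+ .
\]
The last term vanishes if $v_{i+1}\leq2.1\,v_i$, because $2.1^{3/4}<38/21$. Suppose instead that $v_{i+1}>2.1\,v_i$. Since $P|g_i-g_{i+1}|\leq e_i$, inequality~\eqref{eq:sd} gives $\sqrt{v_{i+1}}\leq\sqrt{2v_i}+\sqrt{2m_ie_i}$, which forces $v_{i+1}\leq Cm_ie_i$. By~\eqref{eq:zeta}, the last term is then at most $C\eps m_ie_i$. Using~\eqref{eq:sume} again, we conclude that
\begin{equation}
\label{eq:sumxi}
\bE\Big[\sum_{i<J}m_i(\xi_i)_++\sum_{i<J-1}m_i(\xi_i-\xi_{i+1})_+\Big]\leq C(c+\eps\bE[G]).
\end{equation}

\emph{Step 5: Proof of~\eqref{eq:cost} and~\eqref{eq:drift}.} The block $B_0$ and the first window of $B_1$ contain at most $2L^2$ visits. Each of them contributes at most $1$ to either sum.

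Every other visit $j\leq N$ lies in the window $W'$ that follows some window $W\subset B_{i+1}$, with $i<J$. We call $i$ the \emph{level} of $j$. Since $|W'|\leq4\eps m_i$, at most $4m_i$ visits have level $i$, and at most $8m_i$ visits have level at most $i$. Let $W''$ be the window after $W'$, and put
\[
\rho_W=P(f_W-f_{W''})+\eps a_W+(\eta_W)_-+2\beta_i\geq0 .
\]
By~\eqref{eq:decomp}, $\widetilde U_W\leq Pf_j+\xi_i+\rho_W$. As $U_j\leq(\widetilde U_W)_+$, we get
\begin{equation}
\label{eq:point1}
U_j-Pf_j\leq(\xi_i)_++\rho_W .
\end{equation}
If $U_{N+1}<U_j$, then $U_{N+1}=(\widetilde U_{W^\circ})_+$ for a later window $W^\circ\subset B_{i'+1}$, with $i\leq i'<J$. By~\eqref{eq:decomp}, $\widetilde U_{W^\circ}\geq Pf_\infty+\xi_{i'}-\gamma_{i'}$. Therefore, in all cases,
\begin{equation}
\label{eq:point2}
U_j-U_{N+1}\leq P(f_j-f_\infty)+\rho_W+\sum_{i\leq l<J-1}(\xi_l-\xi_{l+1})_++\sum_{i\leq l<J}\gamma_l .
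\end{equation}
Sum~\eqref{eq:point1} and~\eqref{eq:point2} over $j$. Both $\sum_{j\leq N}(U_j-Pf_j)$ and $\sum_{j\leq N}(U_j-U_{N+1})-G$ are then at most
\begin{equation}
\label{eq:total}
2L^2+\sum_{i<J}4\eps m_i\sum_{W\subset B_{i+1}}\rho_W+8\sum_{i<J}m_i\gamma_i+4\sum_{i<J}m_i(\xi_i)_++8\sum_{i<J-1}m_i(\xi_i-\xi_{i+1})_+ .
\end{equation}

It remains to take expectations. Over the $L$ windows of $B_{i+1}$, the terms $P(f_W-f_{W''})$ telescope to at most $2e_i$, and each $a_W$ is at most $e_i$. By~\eqref{eq:etaminus} and~\eqref{eq:sume}, the second term of~\eqref{eq:total} has expectation at most
\[
\bE\Big[\sum_{i<J}\big(20\eps m_ie_i+12\lambda L^2\big)\Big]\leq C(c+\eps\bE[G]),
\]
where we used $\lambda J\leq\lambda^2+J^3$. By~\eqref{eq:gamma} and $\lambda\geq\log L$, the third term has expectation at most $8L^2\bE[J]\leq Cc$. The last two terms are bounded in~\eqref{eq:sumxi}. This proves~\eqref{eq:cost} and~\eqref{eq:drift}. None of the constants depends on $L$, $b$, or $\lambda$. \qed

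\section{The regret of the greedy policy}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Fix $\theta$. If $n\leq d$, the claim follows from $\Reg(\varphi,\theta)\leq n$. We may therefore assume that $T/d\geq H$, so that $\lambda\leq C\log(2+T/d)$.

We first check that Lemma~\ref{lem:tracker} applies to each $x\in\cK$. The pair is visited at most once per episode. Let $N_x$ be its total number of visits. After episode $n$, append fictitious visits with fresh samples from $P_x$ and with the function $F_{V_{n+1}}$. Let $\cG_{j-1}$ contain everything that has happened when $x$ is selected for the $j$-th time, before the outcome is drawn. The hypotheses then hold with $P=P_x$, $N=N_x$, and $f_\infty=F_{V_{n+1}}$, and we have $U_{N+1}=Q_{n+1}(x)$.

Write $G_x$ and $c_x$ for the quantities of that lemma. Let $\cK_h$ be the part of $\cK$ at stage $h$, and put $K_h=C_0\sum_{x\in\cK_h}c_x$ and $K=\sum_hK_h$. Since $\sum_xN_x\leq T$ and $y\mapsto\log^3(e^2+y)$ is concave on $[0,\infty)$,
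\begin{equation}
\label{eq:K}
K\leq C\Big[\sum_{x\in\cK}b_x+H^2d\log^3(2+T/d)\Big].
\end{equation}

The policy is greedy, so $V_k(S_{k,h})=Q_k(X_{k,h})$. Telescoping over the stages and using $F_V(r,s')\leq r+V(s')$, we obtain
\begin{equation}
\label{eq:split}
\Reg(\varphi,\theta)\leq\sum_{k=1}^n\bE\big[P_0(V^\star-V_k)\big]+\sum_{k=1}^n\sum_{h=1}^H\bE\big[Q_k(X_{k,h})-P_{X_{k,h}}F_{V_k}\big].
\end{equation}

\emph{Step 1: The first sum.} Let $\Delta=(V^\star-V_{n+1})_+$, and let $x=(s,\psi^\star(s))$. By Assumption~\ref{ass:bounded}, $F_{V^\star}(R,S')=R+V^\star(S')$ almost surely under $P_x$. This function thus has mean $V^\star(s)$ and variance $\sigma_x^2$. Also, $V_{n+1}(s)\geq Q_{n+1}(x)$. If $x\in\cK$, then~\eqref{eq:under} with $f^\star=F_{V^\star}$ gives
\[
\Delta(s)\leq(1+\eps)\sum_{s'}P_x(S'=s')\Delta(s')+D_x,\qquad\bE[D_x]\leq C_0\Big(\frac{\sigma_x^2}{b_x}+\frac dT\Big).
\]
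If $x\notin\cK$, the first inequality holds with $D_x=1$. These inequalities hold pathwise, and $(1+\eps)^H\leq2$. Unrolling them gives $P_0\Delta\leq2\sum_xq_xD_x$. Since $V_k\geq V_{n+1}$ and $n\sum_xq_x=T$, the first sum in~\eqref{eq:split} is at most
\begin{equation}
\label{eq:first}
C\Big[\sum_{x\in\cK}\frac{nq_x\sigma_x^2}{b_x}+n\sum_{x\notin\cK}q_x+d\Big].
\end{equation}

\emph{Step 2: The drift terms.} Put
\[
\bar G_h=\sum_{x\in\cK_h}\bE[G_x],\qquad\Gamma_h=\bE\Big[\sum_{k=1}^n(V_k-V_{n+1})(S_{k,h})\Big].
\]
We have $(V_k-V_{n+1})(S_{k,h})\leq(Q_k-Q_{n+1})(X_{k,h})$, and the right side vanishes outside $\cK$. By~\eqref{eq:drift},
\begin{equation}
\label{eq:rec1}
\Gamma_h\leq(1+C_0\eps)\bar G_h+K_h .
\end{equation}

We next bound $\bar G_h$ in terms of $\Gamma_{h+1}$, for $h<H$. The function $V_{n+1}$ depends on all the samples, so the tower rule does not apply, and we compare visit counts instead. For $s\in\cS_{h+1}$, let $I_k(s)$ be the indicator of $\{S_{k,h+1}=s\}$, and let $p_k(s)=P_{X_{k,h}}(S'=s)$. Define
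\[
\Psi_s=\max_{0\leq l\leq n}\sum_{k\leq l}\big(p_k(s)-(1+\eps)I_k(s)\big).
\]
Given the past up to the choice of $X_{k,h}$, the mean of $e^{-\eps I_k(s)}$ is at most $\exp(-(1-e^{-\eps})p_k(s))$, and $1-e^{-\eps}\geq\eps/(1+\eps)$. Hence
\[
\exp\Big(\frac{\eps}{1+\eps}\sum_{k\leq l}\big(p_k(s)-(1+\eps)I_k(s)\big)\Big)
\]
is a supermartingale in $l$. By Ville's inequality, $\bE[\Psi_s]\leq L+1$.

The decrements $(V_l-V_{l+1})(s)$ are nonnegative and sum to at most $1$. Exchanging the order of summation twice, we get
\begin{align*}
\sum_{k=1}^np_k(s)(V_k-V_{n+1})(s)&=\sum_{l=1}^n(V_l-V_{l+1})(s)\sum_{k\leq l}p_k(s)\\
&\leq(1+\eps)\sum_{k=1}^nI_k(s)(V_k-V_{n+1})(s)+\Psi_s .
\end{align*}
Sum this over the states of $\cS_{h+1}$ that have an action in $\cK$. At the other states, all $V_k$ vanish. Since $(F_{V_k}-F_{V_{n+1}})(r,s)\leq(V_k-V_{n+1})(s)$, we obtain
\begin{equation}
\label{eq:rec2}
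\bar G_h\leq(1+\eps)\Gamma_{h+1}+(L+1)|\cK_{h+1}| .
\end{equation}
Recall that $C_0\eps=1/(32H)$ and $c_x\geq L+1$. Together, \eqref{eq:rec1} and~\eqref{eq:rec2} give
\[
\bar G_h\leq\Big(1+\frac1{32H}\Big)^2\bar G_{h+1}+3K_{h+1}.
\]
As $\bar G_H=0$, it follows that $\bar G_h\leq6K$ for all $h$.

\emph{Step 3: The second sum.} Pairs outside $\cK$ contribute nonpositive terms. By~\eqref{eq:cost}, the second sum in~\eqref{eq:split} is at most $K+C_0\eps\sum_h\bar G_h\leq2K$. Combining this with~\eqref{eq:K} and~\eqref{eq:first} completes the proof.
\end{proof}

\section{The lower bound}
\label{app:lower}

The construction combines waiting states, as in~\cite{domingues}, with a Bernoulli version of the bandit instances of~\cite{pareto}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
At each stage, take the two states with the smallest values of $\sum_a\sqrt{u_{s,a}}$. Call one of them \emph{waiting} and the other \emph{finished}, and call the remaining states \emph{active}. At an active state, call an action with the smallest weight \emph{safe} and the others \emph{risky}. Since $\nS\geq3$ and $\nA\geq2$, the risky pairs carry at least one sixth of $\sum_x\sqrt{u_x}$.

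For an active state $s$, let $\alpha_s=4\sum_{a\text{ risky}}u_{s,a}$, so that $\sum_s\alpha_s<1$. The initial distribution and the transitions depend neither on $\Theta$ nor on the actions. An episode passes through waiting states until it ends or enters an active state, and after an active state it passes through finished states. The entrance probabilities are chosen so that each active state $s$ is visited with probability $\alpha_s$.

The waiting state of stage $H$ pays $1/2$, and the other waiting and finished states pay $0$. A safe action pays exactly $1/2$. The parameter has independent coordinates $\Theta_s$, one for each active state. The coordinate $\Theta_s$ equals $0$ with probability $1/2$, and it equals a risky pair $x$ at $s$ with probability $p_x=2u_x/\alpha_s$. The reward of $x$ is Bernoulli with mean $1/2+\delta_x$ if $\Theta_s=x$, and with mean $1/2-\delta_x$ otherwise, where $\delta_x=(nu_x)^{-1/2}\leq1/4$. Assumption~\ref{ass:bounded} holds, since only one step of an episode can pay.

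\emph{The profile.} A risky pair has $w_x\leq n\alpha_sp_x/4\leq nu_x$. Safe and finished pairs have zero variance. The optimal values of waiting and active states lie in $[1/2,1/2+\max_x\delta_x]$. So a waiting pair has $\sigma_x^2\leq1/(nu_{\min})$, which is at most $u_x$ when $n\geq u_{\min}^{-2}$.

\emph{The regret.} Actions do not affect the states, so the Bayesian regret of a policy is the sum of the regrets incurred at the active states. Fix such a state $s$. Condition on the whole sequence of states and on the other coordinates of $\Theta$, and let $m$ be the number of visits to $s$. Write $\bP_0$ and $\bP_x$ for the conditional laws given $\Theta_s=0$ and $\Theta_s=x$. Let $N_x$ be the number of plays of $x$, and let $n_x$ be its mean under $\bP_0$.

Under $\bP_0$, each play of $x$ loses $\delta_x$. Under $\bP_x$, each play of another action at $s$ loses at least $\delta_x$. The conditional regret at $s$ is therefore at least the sum, over its risky pairs, of
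\[
r_x=\frac12\delta_xn_x+p_x\delta_x\frac m2\,\bP_x(N_x\leq m/2).
\]
By the chain rule,
\[
D_{\textnormal{KL}}(\bP_0\|\bP_x)=2n_x\delta_x\log\frac{1+2\delta_x}{1-2\delta_x}\leq11\delta_x^2n_x .
\]
Using $n_x\geq\frac m2\bP_0(N_x>m/2)$ and $p_x\leq1/2$, and then the Bretagnolle--Huber inequality, we get
\[
r_x\geq\frac{\delta_x}4\Big[n_x+p_xm\big(\bP_0(N_x>m/2)+\bP_x(N_x\leq m/2)\big)\Big]\geq\frac{\delta_x}4\Big[n_x+\frac{p_xm}2e^{-11\delta_x^2n_x}\Big].
\]
The count $m$ is binomial with mean $n\alpha_s\geq64$. By Chebyshev's inequality, $m\geq n\alpha_s/2$ with probability at least $1/2$. On that event, $p_xm\geq\delta_x^{-2}$. Since $y+\frac12e^{-11y}\geq1/11$ for $y\geq0$, we then have $r_x\geq\sqrt{nu_x}/44$. Averaging over the conditioning and summing over the risky pairs gives
\[
\MBR_\Phi\geq\frac1{88}\sum_{x\text{ risky}}\sqrt{nu_x}\geq\frac1{528}\sum_x\sqrt{nu_x}.\qedhere
\]
\end{proof}

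\end{document}
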